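# Optimal Brackets for Minimax-Regret Treatment Choice with Interval-Observed Outcomes

Claude

*Autonomous unpublished manuscript*

JEL classification: C44, C21, C83.

## Abstract

Suppose a decision maker picks one of two treatments after seeing $N$ bracketed outcomes from each arm. Pavlov (2026) solves the minimax regret problem when only a bound on the width of the reports is known. A survey designer, however, also decides where the brackets lie. We ask how $k$ brackets should be placed and how much regret they must add to that of exact observation. Equal brackets add regret of order $1/k$. We first show that a suitable infinite list of brackets adds exactly nothing, although the treatment effect is only partially identified. Then we show that the best $k$ brackets raise minimax regret by a fraction of order $1/(\rho_N^{\lceil k/2\rceil}-1)$, uniformly in $N\ge2$ and $k\ge1$. Here $\rho_N$ is the odds of success in the least favorable state of Stoye (2009). When $k$ is proportional to $\sqrt N$, we find the limiting regret and the unique optimal density of cutpoints. Finally, when widths are bounded on the odds scale and $N$ exceeds an absolute constant, minimax regret is exactly the larger of the exact-data value and the identification bound.

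## Introduction

Bracketed outcomes usually come from a questionnaire whose cutpoints were chosen before the data were collected. If the data are to guide a treatment choice, the cutpoints can be judged by the minimax regret they lead to.

Pavlov (2026) studies this criterion when nature may use any interval of width at most $h$. In that model only the widest report matters, which suggests making all brackets equal. We show that the location of a wide bracket matters as well. Sampling noise is largest when outcomes lie near the ends of their range. To exploit a wide bracket in the middle, nature has to move probability there, and the sample becomes less noisy. A well-chosen rule recovers from this reduction in noise everything that it loses to ambiguity.

We proceed in four steps. First, we bound the regret of any family of reports from below. Second, we construct families under which minimax regret is exactly that of exactly observed outcomes. From these we obtain the cost of $k$ brackets up to an absolute constant, for all $N\ge2$ and all $k$. To come within a factor $1+\varepsilon$ of exact observation, equal brackets must number at least of order $\sqrt N/\varepsilon$, while optimal ones number of order $\sqrt N\log(1/\varepsilon)$. Third, we determine the optimal cutpoints in large samples. Fourth, we give a closed form for finite-sample minimax regret under any bound on the odds ratio of a report's endpoints.

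### Related literature

With exact outcomes, Manski (2004) bounds the regret of empirical success rules. Canner (1970), Schlag (2006) and Stoye (2009) obtain the minimax value for balanced samples, the last two by replacing outcomes with Bernoulli draws. Pavlov (2026) extends this coarsening to interval reports. For a common width bound $h$ he shows that the value is $h/2$ if $h\ge1/2$. For smaller $h$ it lies between $h/2$ and $h/2+N^{-1/2}$ and solves a finite-dimensional program. He suggests studying the tradeoff between sample size and precision, but does not consider where reports are located. Coarsening discards the reduction in variance on which our results rest, so we need different rules.

Under partial identification, Stoye (2007, 2012) shows that the exact-data *rule* can remain optimal when ambiguity is mild, and that the identification bound can be reached in a finite sample. Our results show that the exact-data *value* can be retained. Stoye (2012) also solves the Gaussian problem, adding noise to the estimate when ambiguity is severe. Yata (2023) and Montiel Olea, Qiu and Stoye (2026a) generalize that solution. Montiel Olea, Qiu and Stoye (2026b) derive it as a limit in parametric models whose identified sets shrink at rate $N^{-1/2}$. Section 4 borrows the Gaussian solution and this scaling, and adds the optimization over questionnaires.

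Grouping has mostly been optimized for a given distribution or parametric model; see Cox (1957), Gray and Neuhoff (1998), and Guo and Fu (2022). In classical quantization the squared-error loss is of order $k^{-2}$, and our use of a density of cutpoints comes from that literature. Dominitz and Manski (2017) use minimax regret to choose between more data and better data. We know of no earlier work on the placement of brackets for distribution-free treatment choice.

## 1 Formulation

We use the model of Pavlov (2026) with $N\ge2$ observations per arm, and write $n=2N$. In arm $t\in\{0,1\}$ the outcome $Y_t$ is reported as an interval $[L_t,U_t]$ with $0\le L_t\le Y_t\le U_t\le1$. A state is a joint distribution of outcomes and reports. Observations are i.i.d. within arms and independent across arms. A rule $\delta$ maps the sample of reports $W$ to a treatment probability. With $\Delta=\mathbb E Y_1-\mathbb E Y_0$ and $\pi=\mathbb E\delta(W)$, its regret is

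$$R=[\Delta]_+(1-\pi)+[-\Delta]_+\pi. \tag{1.1}$$

A *report family* $\mathcal F$ is a Borel set of closed intervals whose union is $[0,1]$. Let $V_N(\mathcal F)$ be the minimax regret when nature may choose any state with reports in $\mathcal F$. A *questionnaire* with $k$ brackets is a family $\{[c_{j-1},c_j]\}_{j=1}^k$ with $0=c_0<\dots<c_k=1$. Our main object is

$$V_N^{(k)}=\inf\{V_N(\mathcal F):\mathcal F\text{ is a questionnaire with at most }k\text{ brackets}\}. \tag{1.2}$$

All respondents receive the same questionnaire. (If each could be given an independent uniform cutpoint, two brackets would reproduce Bernoulli coarsening.)

Let $M_t=(L_t+U_t)/2$. Define the *scores* $\xi_1=2M_1-1$ and $\xi_0=1-2M_0$, and let $S$ be the sum of all $n$ sample scores. With $m_t=\mathbb E\xi_t$, put

$$m=\frac{m_0+m_1}2,\qquad s=\frac{\mathbb E\xi_0^2+\mathbb E\xi_1^2}2,\qquad v=1-s.$$

If $\bar w$ is the average over the two arms of $\mathbb E[U_t-L_t]$, then

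$$|\Delta-m|\le\bar w. \tag{1.3}$$

Throughout, $\Phi$ and $\phi$ are the standard normal distribution function and density. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change from line to line.

## 2 Exact outcomes and a lower bound

Let $T$ be the sum of $n$ independent $\pm1$ variables with mean $\theta$, and put $e_N(\theta)=\mathbb P(T<0)+\frac12\mathbb P(T=0)$. With exactly observed outcomes, minimax regret is

$$V_N^0=\max_\theta\ \theta e_N(\theta)$$

(Schlag, 2006; Stoye, 2009). Let $t^*\approx0.752$ maximize $t\Phi(-t)$, and let $r^*\approx0.170$ be the maximum.

**Lemma 2.1.** *The maximizer $\theta_N\in(0,1)$ of $\theta e_N(\theta)$ is unique. With $e_N^*=e_N(\theta_N)$,*

$$\theta_N|e_N'(\theta_N)|=e_N^*,\qquad e_N(\theta)\le e_N^*\exp(1-\theta/\theta_N). \tag{2.1}$$

*Moreover, $\sqrt n\,\theta_N\to t^*$ and $e_N^*\to\Phi(-t^*)<1/4$. In particular, $\sqrt n\,\theta_N$, $1-\theta_N$ and $e_N^*$ lie between positive absolute constants.*

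Define

$$\rho_N=\frac{1+\theta_N}{1-\theta_N}.$$

For example, $\rho_2=1+2/\sqrt3$, and $\log\rho_N\approx1.06/\sqrt N$ for large $N$.

**Theorem 2.2 (Lower bound).** *For a report family $\mathcal F$, define the nonnegative numbers*

$$A=\sup_{[l,u]\in\mathcal F}(u-\rho_Nl),\qquad A'=\sup_{[l,u]\in\mathcal F}\big((1-l)-\rho_N(1-u)\big).$$

*Then*

$$V_N(\mathcal F)\ge V_N^0\left(1+\frac{A+A'}{\rho_N-1}\right). \tag{2.2}$$

*Also, $V_N(\mathcal F)\ge(u-l)/2$ for every $[l,u]\in\mathcal F$.*

Call $\mathcal F$ *free* if $V_N(\mathcal F)=V_N^0$. By (2.2), no finite questionnaire is free, and neither is the family of all intervals of width at most $h>0$. Every interval in a free family satisfies $u\le\rho_Nl$.

## 3 The finite-sample cost of brackets

### 3.1 Reports that cost nothing

Define

$$f(x)=\begin{cases}x-x|x|/4,&|x|\le2,\\ \operatorname{sign}x,&|x|>2.\end{cases}$$

Equivalently, $f(x)=\mathbb E\operatorname{sign}(x+\Lambda)$, where $\Lambda$ is the sum of two independent uniform variables on $[-1,1]$. The rule $(1+f(S))/2$ is a smoothed empirical success rule. When all scores are $\pm1$, $S$ is even and the smoothing has no effect. The next lemma measures how much the rule gains on other scores. Let

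$$\omega(v)=v/2-v^{7/6}.$$

**Lemma 3.1 (Gain from non-binary scores).** *There is an absolute constant $\bar v\in(0,1)$ such that $\omega$ is increasing on $[0,\bar v]$ and the following holds. For every $N\ge2$ and all score distributions on $[-1,1]$ with $v\le\bar v$,*

$$\big[m+\theta_N\omega(v)\big]\,\frac{1-\mathbb Ef(S)}2\le V_N^0. \tag{3.1}$$

Put $B(y)=\omega(\min\{4y(1-y),\bar v\})$. For $\tau\ge0$, define

$$\mathcal F_N(\tau)=\Big\{[l,u]\subseteq[0,1]:\ u-l\le\theta_NB\big(\tfrac{l+u}2\big)+\tau\Big\}.$$

**Theorem 3.2 (Free reports).** *For all $N\ge2$ and $\tau\ge0$, $V_N(\mathcal F_N(\tau))\le V_N^0+\tau$. In particular,*

$$\boxed{V_N(\mathcal F_N(0))=V_N^0.}$$

*Moreover, there are cutpoints $\frac12=y_0>y_1>\cdots$, with $y_j\le C\rho_N^{-j}$ and $y_j/y_{j+1}\to\rho_N$, such that all brackets $[y_{j+1},y_j]$ and $[1-y_j,1-y_{j+1}]$ belong to $\mathcal F_N(0)$. Together with $\{0\}$ and $\{1\}$, they form a free family.*

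**Comments.**

1. The rule first rounds each score with $|\xi|<\sqrt{1-\bar v}$ to $\pm\sqrt{1-\bar v}$, independently and without bias. It then applies $(1+f(S))/2$ to the rounded scores.

2. Under this list of brackets the treatment effect is point identified only if both outcomes are binary. The central brackets have width of order $N^{-1/2}$, the same order as the sampling error.

3. By Theorem 2.2, the limiting ratio $\rho_N$ cannot be increased.

### 3.2 Questionnaires with $k$ brackets

Truncating and rescaling the free list gives our central result.

**Theorem 3.3 (Cost of $k$ brackets).** *There is an absolute constant $C$ such that, for all $N\ge2$ and $k\ge1$,*

$$\boxed{\frac1{\rho_N^{\lceil k/2\rceil}-1}\ \le\ \frac{V_N^{(k)}}{V_N^0}-1\ \le\ \frac C{\rho_N^{\lceil k/2\rceil}-1}.} \tag{3.2}$$

**Comments.**

1. For every fixed $N$, the cost falls exponentially in $k$ at the exact rate $\frac12\log\rho_N$.

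2. For $\varepsilon\le1$, the fewest brackets giving regret at most $(1+\varepsilon)V_N^0$ number $(2\log(1/\varepsilon)+O(1))/\log\rho_N$, uniformly in $N$.

3. Equal brackets have $A=A'=1/k$ and lie in $\mathcal F_N(1/k)$, so they add regret of order exactly $1/k$. At least $2/(\varepsilon(\rho_N-1))$ of them are needed for the same guarantee.

## 4 The optimal cutpoints: a limiting result

By (3.2), bracketing and sampling have comparable costs when $k$ is of order $\sqrt N$. In this range we can find the optimal design. For $r>0$ and $s\ge0$, let

$$\eta_r(s)=\min_{t\ge0}\left\{\frac r{\Phi(-t)}-t\sqrt s\right\},\qquad \sigma_r=4r\phi(0).$$

In the Gaussian problem of Stoye (2012) with variance $s$, $\eta_r(s)$ is the largest half-width of the identified set compatible with regret $r$. For $r>r^*$, define

$$K(r)=\min\left\{\int_0^1\frac{dx}{\psi(x^2)}:\ \psi\text{ continuous and concave on }[0,1],\ 0\le\psi\le\eta_r\right\}. \tag{4.1}$$

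Here $\psi(x^2)/\sqrt n$ represents the width of a bracket with score $x$. Concavity appears because nature can mix over brackets.

Let $t^\dagger\approx0.553$ be the root in $(0,1)$ of $1/t+t=2\phi(t)/\Phi(-t)$. Put $r^\dagger=\Phi(-t^\dagger)^2/\phi(t^\dagger)\approx0.246$ and $s_r=(r/r^\dagger)^2$.

**Lemma 4.1.** *$K$ is a continuous decreasing bijection from $(r^*,\infty)$ onto $(0,\infty)$. The minimizer $\psi_r$ in (4.1) is unique and positive, and it takes one of three forms.*

1. *If $r\ge\sqrt{\pi/8}$, then $\psi_r\equiv2r$.*
2. *If $r^\dagger\le r<\sqrt{\pi/8}$, then $\psi_r=\eta_r$, which is constant up to $\sigma_r^2<1$ and strictly decreasing afterwards.*
3. *If $r^*<r<r^\dagger$, then $\psi_r=\min\{\eta_r,\ell\}$, where $\ell$ is the tangent to $\eta_r$ at some point of $[s_r,1]$.*

Let $\widehat\sigma^2$ be the average of the two within-arm sample variances of the scores, and let $G$ be an independent standard normal variable. The noise-adding rule of Stoye (2012), with estimated variance, is

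$$\delta^r(W)=\tfrac12+\tfrac12\,\mathbb E\Big[\operatorname{sign}\Big(S/\sqrt n+[\sigma_r^2-\widehat\sigma^2]_+^{1/2}G\Big)\,\Big|\,W\Big]. \tag{4.2}$$

**Theorem 4.2 (Optimal density of cutpoints).** *Suppose $k_N/\sqrt{2N}\to\kappa\in(0,\infty)$, and let $r=K^{-1}(\kappa)$. Then*

$$\boxed{\sqrt{2N}\,V_N^{(k_N)}\to r.}$$

*The limit is attained by the rule $\delta^r$ with cutpoints at the $j/k_N$ quantiles of the density*

$$p_r(y)=\frac1{\kappa\,\psi_r((2y-1)^2)},\qquad 0\le y\le1. \tag{4.3}$$

*For any questionnaires with at most $k_N$ brackets that attain the limit, the empirical distribution of the cutpoints converges weakly to (4.3).*

**Comments.**

1. Equal brackets are asymptotically optimal if and only if $\kappa\le\sqrt{2/\pi}$, which corresponds to $N\ge\pi k^2/4$. With fewer observations, brackets should narrow toward both ends of the range.

2. In the third case of Lemma 4.1, only the point of tangency remains to be optimized. The outer cutpoints are then asymptotically equally spaced in $\log\frac{y+a}{1-y+a}$ for some $a>0$.

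## 5 An explicit finite-sample value under an odds-ratio bound

The preceding results suggest measuring width on the odds scale. For $\Gamma\ge1$, let

$$\mathcal O_\Gamma=\{[l,u]\subseteq[0,1]:\ u(1-l)\le\Gamma\,l(1-u)\},\qquad h=\frac{\sqrt\Gamma-1}{\sqrt\Gamma+1}.$$

The widest interval in $\mathcal O_\Gamma$ is centered at $1/2$ and has width $h$.

**Theorem 5.1 (Exact value for every width).** *There is an absolute constant $\bar N$ such that, for all $N\ge\bar N$ and all $\Gamma\ge1$,*

$$\boxed{V_N(\mathcal O_\Gamma)=\max\{V_N^0,\ h/2\}.} \tag{5.1}$$

*The same formula holds for the larger family $\mathcal P_h$ of intervals whose width is at most $4hM(1-M)$, where $M$ is the midpoint.*

**Comments.**

1. The decision maker bears only the larger of the sampling cost and the identification cost. A bound on ordinary width behaves differently. At $h=2V_N^0$ and large $N$, (2.2) shows that it raises regret by at least about 45 percent, while (5.1) shows no increase.

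2. For $N\ge\bar N$, cutpoints equally spaced in log odds with step $4\operatorname{artanh}(2V_N^0)\approx0.96/\sqrt N$ give, together with $\{0\}$ and $\{1\}$, a free family.

## Conclusion

The cost of interval reporting depends on where the wide intervals lie. Suitably placed intervals leave finite-sample minimax regret unchanged, and the cost of $k$ brackets falls exponentially at a rate set by the least favorable state for exact data. Equal brackets are asymptotically optimal only when the sample is large relative to $k^2$.

The constants $\bar v$, $C$ and $\bar N$ come from compactness arguments, and we have not computed them. The analysis also assumes balanced samples with $N\ge2$. Explicit constants and unequal arm sizes are natural next steps.

## A Proofs

Each rule below changes from $\delta$ to $1-\delta$ when all scores change sign. Our upper bounds use only the score distributions and (1.3), so it suffices to consider $\Delta>0$. Regret is then at most $(m+\bar w)(1-\pi)$.

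### A.1 Exact outcomes and the lower bound

**Proof of Lemma 2.1.** Deleting one of the $n$ signs at random preserves a strict majority and breaks a tie evenly. Hence $e_N(\theta)=\mathbb P(\mathrm{Bin}(2N-1,\frac{1+\theta}2)\le N-1)$, and

$$-e_N'(\theta)=\frac N2\binom{2N-1}N\left(\frac{1-\theta^2}4\right)^{N-1}. \tag{A.1}$$

Thus $e_N$ is the survival function of a log-concave density, and is itself log-concave. It follows that $\log(\theta e_N(\theta))$ is strictly concave on $(0,1)$, with a unique interior maximizer. The first-order condition and the tangent bound for $\log e_N$ give (2.1).

By the central limit theorem, the concave functions $\log(te_N(t/\sqrt n))$ converge pointwise to the strictly concave function $\log(t\Phi(-t))$. Their maximizers and maxima therefore converge. Finally, the derivative $\Phi(-t)-t\phi(t)$ is positive at the upper quartile $t=0.674\ldots$ and negative at $t=1$. So $\Phi(-t^*)<1/4$ and $t^*<1$. □

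**Proof of Theorem 2.2.** Intervals containing $0$ and $1$ show that $A,A'\ge0$. Let $p=(1+\theta_N)/2$ and $q=1-p$, and take $[l,u],[l',u']\in\mathcal F$.

In the first state, the treated arm reports $[l',u']$ with probability $p$ and $[l,u]$ otherwise, with outcomes at the upper endpoints. The control arm reports $[l,u]$ with probability $p$ and $[l',u']$ otherwise, with outcomes at the lower endpoints. Then

$$\Delta=pu'+qu-pl-ql'=\theta_N+q(u-\rho_Nl)+q\big((1-l')-\rho_N(1-u')\big).$$

The second state exchanges the arms and has effect $-\Delta$.

In both states the sample is the same function of $n$ independent signs, whose mean is $\theta_N$ in the first state and $-\theta_N$ in the second. By the Neyman–Pearson lemma, the average probability of confusing the two states is at least $e_N^*$. Hence $V_N(\mathcal F)\ge e_N^*\Delta$. Taking suprema and using $q(\rho_N-1)=\theta_N$ gives (2.2).

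For the last claim, let both arms always report $[l,u]$, as in Pavlov (2026). The effects $\pm(u-l)$ are then indistinguishable. □

### A.2 The smoothed empirical success rule

Write $\mathcal E=(1-\mathbb Ef(S))/2$, $d=(m_1-m_0)/2$ and $v_t=1-\mathbb E\xi_t^2$. Couple each score $\xi_t$ with a sign $\zeta_t\in\{-1,1\}$ satisfying $\mathbb E[\zeta_t\mid\xi_t]=\xi_t$. Then

$$\mathbb E|\zeta_t-\xi_t|=\mathbb E(\zeta_t-\xi_t)^2=v_t. \tag{A.2}$$

We start with the signs, quantifying a comparison that goes back to Hoeffding (1956). Fix $m\ge0$ and put $y=d^2$. The variable $X=(\zeta_0+\zeta_1)/2$ equals $\pm1$ with probabilities $((1\pm m)^2-y)/4$ and is zero otherwise. Let $P_j$ be the probability that $N-1$ independent copies of $X$ sum to $j$, and set

$$\alpha(y)=N(P_1-P_{-1}),\qquad\beta(y)=N(2P_0-P_1-P_{-1}).$$

Reversing the signs of all copies shows that $\alpha\ge0$. Let $\mathcal E^0(y)$ be the value of $\mathcal E$ when scores are replaced by signs. Differentiating the distribution of one pair at a time gives

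$$\mathcal E^0(0)=e_N(m),\qquad\frac{d\mathcal E^0}{dy}=-\frac{\alpha(y)}8. \tag{A.3}$$

By (A.1) and $(N-1)/(2N-1)\ge1/3$,

$$\alpha(0)=Nm\binom{2N-2}N\left(\frac{1-m^2}4\right)^{N-2}\ge\frac83\,m|e_N'(m)|. \tag{A.4}$$

This is where $N\ge2$ is needed.

**Lemma A.1 (Uniform expansion).** *Fix $\bar m<1$. Suppose $N\ge2$, $m\ge0$, $|m_0|,|m_1|\le\bar m$ and $v\le(1-\bar m^2)/4$. Then, with $C$ depending only on $\bar m$,*

$$\mathcal E\le e_N(m)-m|e_N'(m)|\left(\frac v2+\frac{d^2}3\right)+C\big(v^{6/5}+v|d|+d^4\big).$$

**Proof.** Constants in this proof may depend on $\bar m$. For $\lambda\in[0,1]$, use each score with probability $\lambda$ and its sign otherwise, independently across observations. Let $g(\lambda)$ be the resulting value of $\mathbb Ef(S)$. It is a polynomial in $\lambda$, and $\mathcal E=\mathcal E^0(d^2)-(g(1)-g(0))/2$.

*Part 1: The first-order term.* Let $T_t$ be the sum of all signs except one from arm $t$. It is odd. On $[-1,1]$, the function $x\mapsto f(T_t+x)$ is a quadratic with leading coefficient $\mp1/4$ if $T_t=\pm1$, and is constant otherwise. Since $\xi_t$ and $\zeta_t$ have the same mean,

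$$g'(0)=\frac14\sum_{t=0}^1v_tD_t,\qquad D_t=N\big[\mathbb P(T_t=1)-\mathbb P(T_t=-1)\big]=\frac{\alpha(d^2)+m_{1-t}\beta(d^2)}2.$$

At $d=0$, (A.1) gives $D_t=2m|e_N'(m)|$.

For $0\le y\le d^2$, the characteristic function $\chi$ of $X$ satisfies $|\chi(u)|\le e^{-cu^2}$ on $[-\pi,\pi]$, and $\partial_y\chi=(1-\cos u)/2$. Fourier inversion gives

$$\alpha=\frac N{2\pi}\int_{-\pi}^{\pi}\chi^{N-1}(-2i\sin u)\,du,\qquad\beta=\frac N{2\pi}\int_{-\pi}^{\pi}\chi^{N-1}(2-2\cos u)\,du.$$

Hence $|\beta|\le C$, and $|\alpha'|+|\beta'|\le CN^2\int_{-\pi}^\pi|u|^3e^{-c(N-2)u^2}du\le C$. Together with (A.3) and (A.4), this yields

$$g'(0)=vm|e_N'(m)|+O(v|d|),\qquad\mathcal E^0(d^2)\le e_N(m)-\tfrac13m|e_N'(m)|d^2+Cd^4.$$

It remains to show that $\mathcal R=g(1)-g(0)-g'(0)$ satisfies $|\mathcal R|\le Cv^{6/5}$.

*Part 2: A crude bound on the remainder.* The derivative $g''$ is a sum over ordered pairs of distinct observations. Each term is an expected mixed second difference of $f$, with independent increments of the form $\xi-\zeta$. Since $f'$ is $\frac12$-Lipschitz, (A.2) gives $|g''|\le n^2v^2/2$. Thus

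$$|\mathcal R|\le n^2v^2. \tag{A.5}$$

This suffices for $N\le5$.

*Part 3: A Fourier bound on the remainder.* We use two classical devices: uniform smoothing of a lattice sum (Feller, 1971, Chapter XVI) and a positive-definite kernel as in Esseen (1966).

Let $N\ge6$ and $J=\lfloor(N-2)/4\rfloor\ge N/9$. Let $\chi_t$ be the characteristic function of an arm-$t$ observation under the $\lambda$-mixture, and put $b=|\chi_1|^2$. From $f(x)=\mathbb E\operatorname{sign}(x+\Lambda)$,

$$g(\lambda)=\frac2\pi\int_0^\infty\operatorname{Im}\big[(\chi_0\chi_1)^N(u)\big]\frac{\sin^2u}{u^3}\,du.$$

Write $g=g_L+g_H$, splitting the integral at $u=1$. By (A.2), $|\partial_\lambda\chi_t(u)|\le v_t\min\{u,u^2\}$. Therefore

$$\big|\partial_\lambda^j(\chi_0\chi_1)^N\big|\le\big(nv\min\{u,u^2\}\big)^j\,b^{2J},\qquad j=0,1,2. \tag{A.6}$$

Let $\xi,\xi'$ be independent arm-1 observations from the mixture, so that $b(u)=\mathbb E\cos(u(\xi-\xi'))$. Their variance is at least $(1-\bar m^2)/2$, and $1-\cos x\ge x^2/3$ for $|x|\le2$. Hence $b(u)\le e^{-cu^2}$ for $|u|\le1$, and

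$$|g_L''|\le n^2v^2\int_0^1u^3e^{-cnu^2}du\le Cv^2. \tag{A.7}$$

For $g_H$ we need two facts. First, $b^J$ is a nonnegative characteristic function, and $[1-|u|]_+$ has a nonnegative Fourier transform. So $\int b^J(a+u)[1-|u|]_+du$ is largest at $a=0$. Using also $(1-b)b^J\le1/J$, on every interval of length one we have

$$\int b^{2J}\le\int b^J\le Cn^{-1/2},\qquad\int(1-b)b^{2J}\le Cn^{-3/2}.$$

Second, couple $\xi,\xi'$ with signs $\zeta,\zeta'$ as in (A.2), where $v_1$ is now replaced by $\lambda v_1$. Then

$$\frac{1-m_1^2}2|\sin u|=\mathbb E\Big|\sin\frac{u(\zeta-\zeta')}2\Big|\le\mathbb E\Big|\sin\frac{u(\xi-\xi')}2\Big|+u\lambda v_1\le\sqrt{\frac{1-b}2}+u\lambda v_1.$$

Thus $\sin^2u\le C(1-b)+C\min\{1,(u\lambda v)^2\}$. Sum over the intervals $[j,j+1]$ and use $\sum_jj^{-2}\min\{1,(jx)^2\}\le Cx$ to obtain

$$I_\lambda:=\int_1^\infty b^{2J}\frac{\sin^2u}{u^2}du\le C\big(n^{-3/2}+\lambda vn^{-1/2}\big).$$

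By (A.6), $|g_H(\lambda)|\le I_\lambda$ and $|g_H'(\lambda)|\le nvI_\lambda$. If $v\le1/n$, then $|g_H'|\le Cvn^{-1/2}$ on all of $[0,1]$. If $v>1/n$, then each of $|g_H(1)|$, $|g_H(0)|$ and $|g_H'(0)|$ is at most $Cvn^{-1/2}$. In both cases, with (A.7),

$$|\mathcal R|\le C\big(v^2+vn^{-1/2}\big). \tag{A.8}$$

Use (A.5) when $n\le v^{-2/5}$ and (A.8) otherwise. This gives $|\mathcal R|\le Cv^{6/5}$. □

**Proof of Lemma 3.1.** The function $\omega$ is increasing near zero. If no $\bar v$ works, there is a sequence of sample sizes and score distributions with $v\to0$ and

$$[m+\theta_N\omega(v)]\,\mathcal E>V_N^0. \tag{A.9}$$

We first show that, along a subsequence, $\epsilon:=m/\theta_N-1\to0$ and $d\to0$.

Suppose $N$ is constant along a subsequence, and let $(m,d)$ converge. Since $|\mathcal E-\mathcal E^0|\le nv/2$, the limit satisfies $m\mathcal E^0(d^2)\ge V_N^0$, so $m>0$. By (A.3), $\mathcal E^0\le e_N(m)$, which forces $m=\theta_N$. By (A.4), that inequality is strict unless $d=0$.

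Suppose instead that $N\to\infty$, and let $z=\sqrt n\,m$. Then (A.9) gives $\liminf z\mathcal E\ge r^*$. Since $\mathcal E=\mathbb P(S+\Lambda<0)$, Chebyshev's inequality gives $\mathcal E\le2/z^2$, so $z$ is bounded. Pass to a subsequence on which $z\to z_\infty>0$ and $\operatorname{Var}(S)/n=1-v-m^2-d^2\to\sigma^2\le1$. If $\sigma=0$, then $\mathcal E\to0$, which is impossible. Otherwise the central limit theorem gives

$$r^*\le z_\infty\Phi(-z_\infty/\sigma)\le\sigma r^*.$$

Hence $\sigma=1$ and $z_\infty=t^*$. Again $\epsilon\to0$ and $d\to0$.

Lemma A.1 now applies far enough along the sequence, with $\bar m=(1+\sup_N\theta_N)/2$. By (A.1) and Lemma 2.1,

$$m|e_N'(m)|=e_N^*(1+\epsilon)\left(\frac{1-m^2}{1-\theta_N^2}\right)^{N-1}=e_N^*(1+O(|\epsilon|)).$$

Using (2.1), and then $Cv|d|-d^2/4\le C^2v^2$, we eventually have

$$\frac{\mathcal E}{e_N^*}\le e^{-\epsilon}-\frac v2+C\big(v^{6/5}+v|\epsilon|\big).$$

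Multiply by $1+\epsilon+\omega(v)$, and note that $(1+\epsilon)e^{-\epsilon}\le1-\epsilon^2/4$ for small $\epsilon$. This gives

$$\frac{[m+\theta_N\omega(v)]\mathcal E}{V_N^0}\le1-\frac{\epsilon^2}4-v^{7/6}+C\big(v^{6/5}+v|\epsilon|\big)\le1-v^{7/6}+Cv^{6/5}+C^2v^2.$$

The right side is at most one for small $v$, contradicting (A.9). □

### A.3 Free reports and the cost of $k$ brackets

**Proof of Theorem 3.2.** Round the scores as in Comment 1 after the theorem. Averaging over the rounding gives a rule that depends only on $W$. Rounding preserves $m$. The rounded score of a report with midpoint $M$ satisfies $1-\xi^2=\min\{4M(1-M),\bar v\}$, so the rounded scores have $v\le\bar v$.

Since $\omega$ is concave, Jensen's inequality gives $\bar w\le\theta_N\omega(v)+\tau$. By Lemma 3.1, regret is at most $V_N^0+\tau$. Theorem 2.2 gives equality when $\tau=0$, for $\mathcal F_N(0)$ and for every report family contained in it.

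To construct the cutpoints, let $a(y)=B(y)/(2y)$ on $(0,1/2]$. Since $B$ is concave and $B(0)=0$, $a$ is nonincreasing. Also, $\omega(\bar v)\le a\le1$ and $1-a(y)\le Cy^{1/6}$. Define

$$y_0=\frac12,\qquad y_{j+1}=y_j\,\frac{1-\theta_Na(y_j)}{1+\theta_Na(y_j)}.$$

If $M$ is the midpoint of $[y_{j+1},y_j]$, the width of this bracket is $2\theta_Na(y_j)M\le\theta_NB(M)$. So the bracket and its reflection lie in $\mathcal F_N(0)$.

Next, $\log(y_j/y_{j+1})=2\operatorname{artanh}(\theta_Na(y_j))\ge c\theta_N$, so $y_j\le e^{-c\theta_Nj}$. Since $\log\rho_N=2\operatorname{artanh}\theta_N$,

$$0\le\log\rho_N-\log\frac{y_j}{y_{j+1}}\le\frac{2\theta_N}{1-\theta_N^2}\big(1-a(y_j)\big)\le C\theta_Ne^{-c\theta_Nj/6}.$$

The sum of the right side over $j$ is bounded by an absolute constant. Hence $y_j\le C\rho_N^{-j}$ and $y_j/y_{j+1}\to\rho_N$. □

**Proof of Theorem 3.3.** Write $\rho=\rho_N$. In any questionnaire,

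$$c_j\le\rho c_{j-1}+A,\qquad1-c_{j-1}\le\rho(1-c_j)+A'.$$

Some cutpoint has at most $\lceil k/2\rceil$ brackets on each side. Iterating from both ends up to this cutpoint and adding gives

$$1\le(A+A')\,\frac{\rho^{\lceil k/2\rceil}-1}{\rho-1}.$$

The lower bound follows from (2.2).

For the upper bound, let $J=\lfloor k/2\rfloor$ and suppose first that $y_J\le1/4$. Map the $2J$ brackets covering $[y_J,1-y_J]$ affinely onto $[0,1]$. Widths are divided by $1-2y_J$, and no point moves by more than $y_J$. The function $B$ is 2-Lipschitz and at most $1/2$. So a new bracket with midpoint $M$ has width at most

$$\theta_N\,\frac{B(M)+2y_J}{1-2y_J}\le\theta_NB(M)+6\theta_Ny_J.$$

By Theorem 3.2, $V_N^{(k)}/V_N^0-1\le6y_J/e_N^*\le C\rho^{-\lceil k/2\rceil}$.

If $y_J>1/4$, then $\rho^{\lceil k/2\rceil}\le C$, and therefore $\rho^{\lceil k/2\rceil}-1\le Ck\theta_N$. Equal brackets lie in $\mathcal F_N(1/k)$. They give $V_N^{(k)}/V_N^0-1\le1/(k\theta_Ne_N^*)$, which again implies (3.2). □

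### A.4 The optimal cutpoints

We first record the shape of $\eta_r$. The function $1/\Phi(-t)$ is strictly log-convex on $\mathbb R$, with derivative $4\phi(0)$ at zero. Hence $\eta_r(s)=2r$ for $s\le\sigma_r^2$. For larger $s$, the minimizing $t$ increases with $s$ and satisfies

$$\sqrt s=\frac{r\phi(t)}{\Phi(-t)^2},\qquad\eta_r'(s)=-\frac t{2\sqrt s}=-\frac{t\,\Phi(-t)^2}{2r\phi(t)}. \tag{A.10}$$

In particular, $\eta_r$ is continuously differentiable. At $(r,s)=(r^*,1)$ the minimizer is $t^*$, so $\eta_{r^*}(1)=0$ and $\eta_{r^*}'(1)=-t^*/2$. For $r\ge r^*$ and $s\le1$, the minimizer is at most $t^*$.

The logarithmic derivative of $t\Phi(-t)^2/\phi(t)$ is $1/t+t-2\phi(t)/\Phi(-t)$. It decreases strictly on $(0,1)$, starting from $+\infty$, and equals $t^*-1/t^*<0$ at $t^*$. So $t^\dagger$ is well defined and $t^\dagger<t^*$. Within $[0,1]$, and for $r\ge r^*$, it follows that

$$\eta_r\text{ is concave for }s\le s_r\text{ and convex for }s\ge s_r. \tag{A.11}$$

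Finally, $\eta_{r'}\ge\eta_r+2(r'-r)$ for $r'>r$.

**Proof of Lemma 4.1.** The constant $2(r-r^*)$ is feasible, so $K(r)<\infty$. Any uniformly bounded sequence of concave functions has a subsequence converging pointwise on $(0,1)$, and the limit extends continuously to $[0,1]$. Fatou's lemma therefore gives a minimizer. Strict convexity of $1/\psi$ makes it unique.

If $r\ge r^\dagger$, then $\eta_r$ is concave on $[0,1]$, so $\psi_r=\eta_r$. It is constant exactly when $\sigma_r\ge1$, that is, when $r\ge\sqrt{\pi/8}$.

Let $r<r^\dagger$. The hypograph of $\psi_r$ over $[0,1]$ and the epigraph of $\eta_r$ over $[s_r,1]$ are convex sets with disjoint interiors. A nonvertical line separates them. Raise this line until it touches the epigraph, say above $s_0$, and let $\ell$ be the tangent to $\eta_r$ at $s_0$. Then $\psi_r\le\ell$ in each of the three possible cases:

- If $s_r<s_0<1$, the line is $\ell$.
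- If $s_0=1$, the line lies below $\ell$ on $[0,1]$.
- If $s_0=s_r$, the line lies below $\ell$ to the right of $s_r$, while $\psi_r\le\eta_r\le\ell$ to the left.

The function $\min\{\eta_r,\ell\}$ is concave on $[0,s_r]$, never exceeds $\ell$, and equals $\ell$ on $[s_r,1]$. It is therefore concave and feasible. Since it dominates $\psi_r$, it equals $\psi_r$. It is nonincreasing and Lipschitz, so finiteness of the integral forces $\psi_r(1)>0$.

Since $\eta_r$ is concave in $r$, $K$ is convex and hence continuous. It is strictly decreasing because $\psi_r+2(r'-r)$ is feasible at $r'>r$. For large $r$, $K(r)=1/(2r)$. Taking $t=t^*$ in the definition of $\eta_r$ gives $\eta_r(x^2)\le t^*(r/r^*-x)$, so $K(r)\to\infty$ as $r\downarrow r^*$. □

**Lemma A.2.** *Let $z=\sqrt n\,m$ and $\pi=\mathbb E\delta^r(W)$. If $z>0$, then $1-\pi\le(1+\sigma_r^2)/z^2$. If $z+\eta_r(s)>0$, then*

$$1-\pi\le\frac r{z+\eta_r(s)}+o(1)$$

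*as $N\to\infty$, uniformly over states and over $r\ge r^*/2$.*

**Proof.** The first claim is Chebyshev's inequality. For the second, let $\sigma^2=\operatorname{Var}(S)/n\le s$ and $\widetilde\sigma=\max\{\sigma,\sigma_r\}$.

Along any sequence of states, $\widehat\sigma^2-\sigma^2\to0$ in probability. Pass to a subsequence on which $\sigma$ and $\sigma_r$ converge, allowing $\sigma_r\to\infty$. By the central limit theorem and Slutsky's lemma, the statistic in (4.2), centered at $z$ and divided by $\widetilde\sigma$, is asymptotically standard normal. Hence $1-\pi=\Phi(-z/\widetilde\sigma)+o(1)$ uniformly.

The convex function $t\mapsto r/\Phi(-t)-t\widetilde\sigma$ has nonpositive derivative at zero. Its minimum over $\mathbb R$ is therefore $\eta_r(\widetilde\sigma^2)=\eta_r(\sigma^2)\ge\eta_r(s)$. Evaluating at $t=z/\widetilde\sigma$ gives $r/\Phi(-z/\widetilde\sigma)\ge z+\eta_r(s)$. □

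**Proof of Theorem 4.2.**

*Part 1: Attainment.* The density (4.3) is continuous and positive. So a bracket with score $\xi$ has width $(\psi_r(\xi^2)+o(1))/\sqrt n$, uniformly over brackets. By Jensen's inequality,

$$\sqrt n\,\bar w\le\psi_r(s)+o(1)\le\eta_r(s)+o(1).$$

Thus $\sqrt n\,R\le(z+\eta_r(s)+o(1))(1-\pi)$. The first bound of Lemma A.2 makes this at most $r$ when $z$ exceeds a large constant. The second makes it at most $r+o(1)$ for all other $z$.

*Part 2: The lower bound.* Take questionnaires with at most $k_N$ brackets whose minimax regret, multiplied by $\sqrt n$, converges along a subsequence to $r_0<\infty$. By Theorem 2.2, $r_0\ge r^*$. For $x\in[-1,1]$, let $b_N(x)$ be $\sqrt n$ times the width of the bracket containing $(1+x)/2$, with any fixed convention at cutpoints. By Theorem 2.2 again, $b_N\le2r_0+o(1)$. Define

$$\psi^N(s)=\sup\Big\{\int b_N\,dP:\ P\text{ symmetric on }[-1,1],\ \int x^2dP=s\Big\}.$$

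This function is concave. We claim that for each $r'>r_0$, $\psi^N\le\eta_{r'}$ for all large $N$.

Otherwise, along a further subsequence, there are symmetric $P_N$ with $\int x^2dP_N\to s$ and $\int b_N\,dP_N\to b>\eta_{r_0}(s)$. Since $b\le2r_0=\eta_{r_0}(0)$, we have $s>0$. Let $Q$ be the distribution of brackets induced by $P_N$. Under $Q$, the variance of $2M-1$ tends to $s$, so its standardized version $X$ is bounded uniformly in $N$.

Fix $t>0$ and set $dQ^\pm=(1\pm tX/\sqrt n)\,dQ$. In one state, the treated arm reports from $Q^+$ with outcomes at upper endpoints, and the control arm reports from $Q^-$ with outcomes at lower endpoints. Then $\sqrt n\,\Delta\to t\sqrt s+b$. The other state exchanges the arms.

The log likelihood ratio of the two states is a sum of $n$ independent terms $\pm2tX/\sqrt n+O(n^{-3/2})$. Under the first state it converges in distribution to $\mathcal N(2t^2,4t^2)$. So the smallest average error probability tends to $\Phi(-t)$, and $(t\sqrt s+b)\Phi(-t)\le r_0$. Since $t>0$ was arbitrary, $b\le\eta_{r_0}(s)$. This contradiction proves the claim.

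The number of brackets is the integral of the reciprocal width. Therefore

$$\frac{k_N}{\sqrt n}\ge\int_0^1\frac12\left(\frac1{b_N(x)}+\frac1{b_N(-x)}\right)dx\ge\int_0^1\frac{2\,dx}{b_N(x)+b_N(-x)}\ge\int_0^1\frac{dx}{\psi^N(x^2)}. \tag{A.12}$$

By the claim, $\kappa\ge K(r')$ for every $r'>r_0$. Hence $r_0\ge r$.

*Part 3: Uniqueness.* Suppose $r_0=r$. Along a subsequence, $\psi^N$ converges on $(0,1)$ to a function feasible in (4.1). By (A.12) and Fatou's lemma, its integral is at most $\kappa=K(r)$. So the limit is $\psi_r$, and all terms of (A.12) tend to $\kappa$.

The integrands in (A.12) are ordered pointwise, so their differences tend to zero in $L^1$, and almost everywhere along a further subsequence. The harmonic and arithmetic means of $b_N(x)$ and $b_N(-x)$ then both tend to $\psi_r(x^2)$. Hence $b_N(\pm x)\to\psi_r(x^2)$ almost everywhere. By Scheffé's lemma, $1/b_N(x)\to1/\psi_r(x^2)$ in $L^1[-1,1]$.

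The number of cutpoints in $(0,y]$ differs by at most one from $\frac{\sqrt n}2\int_{-1}^{2y-1}dx/b_N(x)$. This gives weak convergence to (4.3) along the subsequence. The argument applies within every subsequence, so the whole sequence converges. □

### A.5 The odds-ratio bound

**Proof of Theorem 5.1.** For an interval $[l,u]$, put $w=u-l$ and $\xi=l+u-1$. Then $4u(1-l)=(1+w)^2-\xi^2$ and $4l(1-u)=(1-w)^2-\xi^2$. Since $\Gamma=(1+h)^2/(1-h)^2$, membership in $\mathcal O_\Gamma$ is equivalent to

$$h\xi^2\le(h-w)(1-hw).$$

This implies $w\le h(1-\xi^2)$, so $\mathcal O_\Gamma\subseteq\mathcal P_h$. The central interval of width $h$ lies in $\mathcal O_\Gamma$, so Theorem 2.2 gives the lower bound in (5.1).

The families $\mathcal P_h$ increase with $h$. It therefore suffices to show that $V_N(\mathcal P_h)\le h/2$ whenever $2V_N^0\le h\le1$. Below, "large $N$" means larger than a constant that depends on neither $h$ nor the state.

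*Part 1: The rule.* Put $r=\sqrt n\,h/2$. Then $r\ge\sqrt n\,V_N^0\to r^*$, so $r\ge r^*/2$ for large $N$. Let $H=S/(nh)$, and consider

$$\delta_1=\min\Big\{1,\Big[\frac{1+H}2\Big]_+\Big\},\qquad\delta_2=\delta^r,\qquad\delta_3=\frac{1+f(S)}2.$$

The first is a truncated midpoint version of the linear rule of Pavlov (2026). For a small absolute constant $\epsilon>0$, let $\lambda_1$ equal one on $[0,\epsilon]$, zero on $[2\epsilon,1]$, and be linear in between. Put $\lambda_3(s)=\lambda_1(1-s)$ and $\lambda_2=1-\lambda_1-\lambda_3$. With $\widehat s$ the sample mean of the squared scores, use

$$\delta=\sum_{i=1}^3\lambda_i(\widehat s)\,\delta_i.$$

Write $\mathcal E=1-\mathbb E\delta$, $\mathcal E_i=1-\mathbb E\delta_i$ and $x=m/h=\mathbb EH$. Since $\bar w\le h(1-s)$, we must show that

$$(x+1-s)\,\mathcal E\le\tfrac12. \tag{A.13}$$

This is immediate for $x\le-1/2$. For $x\ge2$, Chebyshev's inequality gives $\mathcal E\le\sum_i\mathcal E_i\le C/x^2$. So we may assume $-1/2\le x\le\bar x$, where $\bar x$ is an absolute constant independent of $\epsilon$.

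*Part 2: Each rule has slack where it is used.* We show that, for small $\epsilon$ and large $N$,

$$(x+1-s)\,\mathcal E_i\le\tfrac12-c\,s(1-s)\qquad\text{whenever }\lambda_i(s)>0. \tag{A.14}$$

For $i=1$, we have $s\le2\epsilon$. Independence and boundedness of the scores give $\operatorname{Var}H\le Cs$ and $\mathbb E(H-x)^4\le C(s^2+s/n)$. If $x\le1/2$, then

$$2\mathcal E_1\le1-x+\mathbb E[H-1]_+\le1-x+8\,\mathbb E(H-x)^4\le1-x+s/4.$$

By the inequality of arithmetic and geometric means, $2(x+1-s)\mathcal E_1\le(1-3s/8)^2\le1-s/2$. If $x>1/2$, then $2\mathcal E_1\le\mathbb E[1-H]_+\le[1-x]_++C\sqrt s$. Hence $2(1+x)\mathcal E_1\le3/4+C\sqrt\epsilon\le1-s/2$.

For $i=3$, we have $v=1-s\le2\epsilon\le\min\{\bar v,1/4\}$. The claim is immediate if $x\le0$. If $x>0$, divide (3.1) by $2V_N^0\le h$ to obtain

$$\Big(x+\frac{\omega(v)}{2e_N^*}\Big)\mathcal E_3\le\frac12.$$

Because $\lim e_N^*<1/4$, we have $\omega(v)/(2e_N^*)\ge(1+c)v$ for small $\epsilon$ and large $N$. As $x\le\bar x$, (A.14) follows. We now fix $\epsilon$.

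For $i=2$, we have $\epsilon\le s\le1-\epsilon$. On $[s_{r^*},1)$, convexity and the tangent at $s=1$ give

$$\eta_{r^*}(s)\ge t^*(1-s)/2>2r^*(1-s),$$

since $r^*=t^*\Phi(-t^*)<t^*/4$. On $[0,s_{r^*}]$, the difference $\eta_{r^*}(s)-2r^*(1-s)$ is concave by (A.11). It vanishes at zero and is positive at $s_{r^*}$. So it is positive on all of $(0,1)$.

The ratio $\eta_r(s)/r$ is jointly continuous and nondecreasing in $r$. Hence $\eta_r(s)\ge2r(1-s+c)$ on $[\epsilon,1-\epsilon]$ for large $N$. When $x+1-s>0$, Lemma A.2 with $z=2rx$ gives

$$\mathcal E_2\le\frac1{2(x+1-s+c)}+o(1),$$

which implies (A.14). When $x+1-s\le0$, (A.14) is immediate.

*Part 3: Estimating the weights.* We have $\mathbb E\widehat s=s$ and $\operatorname{Var}\widehat s\le s(1-s)/n$. If $\epsilon/2\le s\le1-\epsilon/2$, the Lipschitz property of the weights gives

$$\mathbb E|\lambda_i(\widehat s)-\lambda_i(s)|\le C\,s(1-s)/\sqrt n.$$

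For other $s$, the weights are constant within distance $\epsilon/2$ of $s$, and Chebyshev's inequality gives the same bound. Combining this with (A.14),

$$(x+1-s)\,\mathcal E\le\tfrac12-\big(c-Cn^{-1/2}\big)s(1-s).$$

For large $N$ this proves (A.13). □
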